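# Lower Bounds for Oblivious Routing Schemes that Stay Inside Their Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The oblivious routing scheme of Bienkowski, Korzeniowski and Räcke serves a request by concatenating walks, one for each edge on a path in a decomposition tree. Each walk stays inside the cluster that it serves. We call schemes of this form *confined*, count every traversal of a link as load, and compare them with the best oblivious scheme for the same network.

We construct capacitated $n$-node networks with a 16-competitive oblivious scheme on which every confined scheme that uses a single tree has competitive ratio at least $\log n$. A second construction applies even if the tree is random, and hence to all distributions over spanning trees. It gives networks with optimal ratio $\mathcal O(1)$ and confined ratio $\Omega(2^{\sqrt{2\log\log n}})$, and networks with optimal ratio $\mathcal O(\log^{1/3}n)$ and confined ratio $\Omega(\log^{2/3}n)$.

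The second construction also separates padded decompositions of weak and of strong diameter. For padded decompositions we prove a nearly matching upper bound.

## 1 Introduction

An oblivious routing scheme is computed once for a network and is then used for all traffic. Its competitive ratio should therefore be close to the best one possible for that network. A guarantee that depends only on the number $n$ of nodes says little about a network on which routing is easy.

Azar et al. [4] compute the best scheme for a given network by linear programming. Bienkowski, Korzeniowski and Räcke [9], following Räcke [23], give a combinatorial alternative. They decompose the network into a hierarchy of clusters and solve one multicommodity flow problem per cluster, using only links inside that cluster. The smallest throughput fraction of these problems is $\Omega(1/\log^3n)$, which gives a competitive ratio of $\mathcal O(\log^4n)$. One may hope that better clusters and better flows would bring this approach within a constant factor of the optimum on every network.

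In this paper we show that this is impossible, and that the obstacle is the restriction of each flow to its cluster. We call a scheme with this restriction *confined*. Our lower bounds allow any height, any cluster sizes, any intermediate nodes and unlimited computation. As in the analysis of [9], the loads of the individual steps of a route are added. Schemes that afterwards shorten routes or cancel flow are not covered.

We first consider a single hierarchy. We give networks with a 16-competitive scheme on which every hierarchy has throughput fraction at most $1/\log n$ and every confined scheme on one hierarchy has ratio at least $\log n$.

Our main result allows an arbitrary distribution over hierarchies. For all integers $A\ge2$ and $h\ge1$ we give a network with $\log n=\Theta(6^hA^{h(h+1)/2})$ that has a $31A$-competitive scheme, while every confined scheme has ratio at least $A^h/12$. In both constructions the good scheme uses a single hierarchy, and its flows go no further than the parent cluster.

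The second construction also has consequences for distances. Its metric is within a factor $5A$ of an ultrametric. Nevertheless, random spanning trees have expected stretch $\Omega(A^h)$, and padded decompositions of strong diameter need parameter $\Omega(A^h)$. Finally, we show that every graph with weak padding parameter $\beta\geq2$ at all scales has strong padding parameter $2^{\mathcal O(\sqrt{\log(\beta\log\log n)\cdot\log\log n})}$. For $A\ge h$ this matches the construction up to a constant factor in the exponent. We do not prove a corresponding upper bound for routing.

### 1.1 Related work

Harrelson et al. [17] improved the ratio for a single hierarchy to $\mathcal O(\log^2n\log\log n)$. Räcke [24] obtained $\mathcal O(\log n)$ with a distribution over trees. Recently, Hajiaghayi achieved $\mathcal O(\log n)$ with a distribution over spanning trees [15] and, for approximating cuts, with a single tree [16]. By [15], confinement costs only a constant factor in the worst case over all $n$-node networks. The $\Omega(\log n)$ lower bounds for meshes [8, 20] hold for every oblivious scheme, so they do not distinguish confined schemes from others.

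The hypercube is the standard example showing that expander decompositions lose a logarithmic factor [1, 6]. Our first network is a weighted lexicographic product of hypercubes. It keeps their sparse cuts but has a constant competitive ratio.

The closest earlier separations that we know concern distances. Bădoiu et al. [5] showed that the best spanning tree can have $\Omega(\log n/\log\log n)$ times the maximum distortion of the best arbitrary tree. Filtser [14] separated weak and strong *sparse partitions*. We know of no earlier separation of this kind for expected stretch or for padded decompositions. Strong padded decompositions have been constructed for particular graph classes (see [13]). The general weak-to-strong transformation of Chang and Ghaffari [10] is designed for distributed algorithms and loses a polylogarithmic factor.

Our second network adapts Tutte's construction of graphs with large chromatic number [11], in its version with hypergraphs of large girth (see [18]). The last step of its analysis is a girth argument in the tradition of [2, 22]. The passage from congestion to lengths is the one used in [3, 24].

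## 2 Preliminaries

A network is a connected undirected graph $G=(V,E)$ with $n$ nodes and capacities $c(e)>0$. We write $\mathrm{cap}(X,Y)$ for the capacity between disjoint sets $X$ and $Y$, and $\mathrm{out}(X):=\mathrm{cap}(X,V\setminus X)$. The symbol $\log$ denotes the binary logarithm.

An oblivious scheme specifies a distribution over $u$-$v$ walks for every pair $u,v$. Given demands, the load of an edge is the expected traffic on it, with every traversal counted. The relative load is the load divided by the capacity, and the congestion is the maximum relative load. The competitive ratio is the supremum, over all demands, of this congestion divided by the optimal congestion.

### 2.1 Confined routing schemes

Let $T$ be a rooted tree with leaf set $V$. The *cluster* $H_a$ of a tree node $a$ is the set of leaves below $a$.

**Definition 1** *A* hub tree *consists of such a tree $T$, a hub $x(a)\in V$ for every tree node $a$, and a walk $P_a$ from $x(a)$ to $x(b)$ for every tree node $a$ with parent $b$. Every leaf is its own hub. The hub tree is* confined *if every such $P_a$ lies in $G[H_b]$.*

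A hub tree serves a request between $u$ and $v$ along the concatenation $W(u,v)$ of the walks on the tree path from $u$ to $v$. A *tree scheme* is a distribution over hub trees. It is *confined* if all these hub trees are confined. It *uses a single tree* if $T$ is fixed and only the hubs and walks are random.

**Lemma 2** *The competitive ratio of a tree scheme is*
$$\max_{e\in E}\ \frac1{c(e)}\,\mathbf E\Big[\sum_a\mathrm{out}(H_a)\cdot(\text{number of traversals of $e$ by }P_a)\Big].\tag{1}$$
*If this ratio is $\alpha$, then for any edge lengths $\ell\ge0$ some hub tree of the scheme satisfies*
$$\sum_{uv\in E}c(uv)\,\ell(W(u,v))\le\alpha\sum_{e\in E}c(e)\,\ell(e).$$

**Proof.** If demands can be routed with congestion 1, at most $\mathrm{out}(H_a)$ units have exactly one end in $H_a$. Hence (1) is an upper bound. Now let every edge $uv$ request $c(uv)/2$ units in each direction. These demands can be routed with congestion 1, and exactly $\mathrm{out}(H_a)$ units use $P_a$. This proves (1). For the second statement, multiply the loads under these demands by $\ell$ and sum over the edges. ■

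The scheme of [9] is confined and uses a single tree. Its hubs are drawn independently from the distributions of the red and blue tree nodes, and its walks are drawn from the flows of the clusters. If the two directions of a tree edge use different flows, we pick either with probability $1/2$. This preserves the loads under the symmetric demands above, which are the only demands that our lower bounds use.

Every distribution over spanning trees is also a confined scheme. Root a spanning tree and create for each $v\in V$ an inner node $a_v$ with hub $v$. Its children are the leaf $v$ and the nodes $a_w$ for the children $w$ of $v$. The walk of $a_w$ is the edge $wv$.

## 3 The lower bound for a single tree

We recall the flow problem of [9] for a cluster $S$. Let $w(v)$ be the capacity of the edges at $v$ that leave the child cluster containing $v$. Every ordered pair $u,v\in S$ has demand $w(u)w(v)/w(S)$. The throughput fraction is the largest multiple of these demands that can be routed in $G[S]$ within the capacities.

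**Theorem 3** *For every $h\ge1$ there is a network with $n=2^{2^{h+1}-1}$ nodes and the following properties.*

1. *A tree scheme that uses a single tree is 16-competitive.*
2. *Every confined scheme that uses a single tree has competitive ratio at least $\log n$.*
3. *Every hierarchical decomposition has a cluster with throughput fraction at most $1/\log n$.*

**Proof.** Let $d=2^{h+1}-1$ and $V=\{0,1\}^d$. Divide the bits into segments $0,\dots,h$, where segment $j$ has $2^j$ bits. For a bit $i$ in segment $j$, join two nodes by an *$i$-edge* if $i$ is the only bit of segments $0,\dots,j$ in which they differ. Their later segments are arbitrary. All $i$-edges get the same capacity, chosen so that the $i$-edges at a node have total capacity 1. Thus $\mathrm{out}(\{v\})=d=\log n$ for every $v$.

We first describe the good scheme. A cluster of level $j\in\{0,\dots,h+1\}$ is obtained by fixing the segments $0,\dots,j-1$. Such a cluster $C$ has $\mathrm{out}(C)=(2^j-1)|C|$. Every cluster other than $V$ independently picks a uniformly random one of its nodes as its hub.

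Let $C$ have level $j$ with $1\le j\le h$. Let $N(C)$ be the union of the $2^{j-1}$ level $j$ clusters obtained from $C$ by flipping one bit of segment $j-1$. The edges between $C$ and $N(C)$ form a complete bipartite graph with equal capacities that sum to $2^{j-1}|C|$. The walk of a child of $C$ goes from the child's hub to a uniformly random node of $N(C)$, and then to the hub of $C$.

The children of $C$ have total weight $(2^{j+1}-1)|C|$ in (1). Each of the two steps spreads this weight evenly over the bipartite graph. The resulting relative load is $2(2^{j+1}-1)/2^{j-1}<8$, and it equals 6 for $j=1$. An edge belongs to at most two of these bipartite graphs.

The root takes the hub of its first child, and the walk of its second child is a single edge. This adds relative load 1 to the edges of segment 0, which so far had relative load 12. Property 1 follows.

**Claim 4** *Every $S\subseteq V$ with $|S|\ge2$ has a partition into nonempty sets $U,U'$ with $\mathrm{cap}(U,U')\le\min\{|U|,|U'|\}$.*

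**Proof.** Take the first segment that is not constant on $S$, and split $S$ according to a nonconstant bit $i$ of this segment. The ends of an edge between the two parts agree on all earlier segments and differ in bit $i$. It is therefore an $i$-edge. These edges have total capacity 1 at every node. ■

Now fix any tree. Let $b$ be a deepest node whose cluster $S$ has at least two elements, so that the clusters of its children are singletons. Take $U,U'$ from the claim. In a confined hub tree, every $v\in S$ has a walk of weight $d$ from $v$ to $x(b)$ inside $G[S]$. All walks from the part that does not contain $x(b)$ cross the cut. They put load at least $d\min\{|U|,|U'|\}$ on it, which gives Property 2.

In the flow problem of $S$ all weights equal $d$. The demand across the cut is $2d|U||U'|/|S|\ge d\min\{|U|,|U'|\}$. This gives Property 3. ■

Large capacities are not needed for this example. After multiplication by $n/2$ they are integers between 1 and $n/2$.

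## 4 The lower bound for distributions over trees

The cut in Claim 4 depends on the tree, so the argument fails for a random tree. We now construct a network with one length function under which every confined hub tree is expensive.

The network consists of nested blocks. A block can route its traffic cheaply through some nodes just outside it, which we call its frame. Each frame node is shared by many blocks, and we will show that a confined hub tree can let only few of them benefit.

The *incidence graph* of a hypergraph is the bipartite graph that joins each hyperedge to its vertices.

**Lemma 5** *For integers $s,g\ge2$ there is an $s$-uniform hypergraph with $N=s^{6g}$ vertices, maximum degree at most $s^5$ and average degree at least $s^5/2$, whose incidence graph has no cycle of length at most $2g$. In particular, it has between $Ns^4/2$ and $Ns^4$ hyperedges.*

**Proof.** Start without hyperedges. As long as possible, add a hyperedge whose $s$ vertices have degree below $s^5$ and pairwise distance at least $2g$ in the incidence graph. This creates no cycle of length at most $2g$. At most $2s^{6(g-1)}$ vertices lie within distance $2g-2$ of a given vertex. Since $s\cdot2s^{6(g-1)}\le N/2$, the process continues while at least half of the vertices have degree below $s^5$. ■

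Fix integers $A\ge2$ and $h\ge1$, and put
$$L:=A^h,\qquad g_j:=A^{h-j},\qquad\kappa_j:=(2A)^{-j},\qquad s_{-1}:=2.$$
For $0\le j<h$ let $K_j$ be the hypergraph of Lemma 5 for $s=s_{j-1}$ and $g=g_j$. It has $s_j:=s_{j-1}^{6g_j}$ vertices. In particular, $K_0$ is a graph with $s_0=2^{6L}$ vertices, at least $8s_0$ edges and no cycle of length at most $L$. Let $K_h$ be a single hyperedge on $s_{h-1}$ vertices.

A *0-block* is a copy of $K_0$. All its nodes are *top nodes* and its edges have *level* 0. For $1\le j\le h$, a *$j$-block* has the vertices of $K_j$ as its top nodes. For every hyperedge $f$ of $K_j$ it contains

- a new $(j-1)$-block $B$,
- a perfect matching between the top nodes of $B$ and $f$, and
- a clique on $f$.

We call $f$ the *frame* of $B$. The matching edges and clique edges have level $j$. Together with the edges of $B$ they form the *gadget* of $f$. Two hyperedges share at most one vertex, so their gadgets share no edge. The only edges that leave $B$ are those of its matching.

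The network $G_{A,h}$ is one $h$-block. The level 0 edges share a total capacity of 1 equally. For $j\ge1$ the level $j$ matching edges share a total capacity of $\kappa_j$ equally, and so do the level $j$ clique edges. We give every level $j$ edge the length $\ell(e):=A^j$. Then
$$\sum_ec(e)\le2\qquad\text{and}\qquad\sum_ec(e)\ell(e)\le3.\tag{2}$$

By induction, a $j$-block with $j<h$ has at most $s_j+s_js_{j-1}^4\cdot s_{j-1}^2\le s_j^2$ nodes. Hence $s_{h-1}\le n\le s_{h-1}^3$, that is,
$$6^hA^{h(h+1)/2}\le\log n\le3\cdot6^hA^{h(h+1)/2}.\tag{3}$$

**Lemma 6** *$G_{A,h}$ has a $31A$-competitive tree scheme that uses a single tree.*

**Proof.** The clusters are the blocks and the singletons. Every block independently picks a uniformly random top node as its hub.

The walk of a child of a block $B$ first reaches a top node $z$ of $B$. If the child is a singleton, $z$ is its node. Otherwise the walk takes the matching edge up from the child's hub. If $z\ne x(B)$, the walk continues along the matching edge from $z$ to the frame of $B$, one clique edge of that frame, and the matching edge down to $x(B)$. In the $h$-block it uses the clique edge from $z$ to $x(B)$ instead.

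Fix $j<h$, and let $N_j$ be the total number of top nodes of $j$-blocks. In (1) these singletons have total weight at most $3\kappa_j+\kappa_{j+1}$. The $(j-1)$-blocks, if $j\ge1$, have total weight $\kappa_j$. The sum is at most $5\kappa_j$.

The expected weight whose first top node is $z$ is an affine function of the degree of $z$ in $K_j$, with nonnegative coefficients. By Lemma 5 it is at most twice its average, so it is at most $10\kappa_j/N_j$.

A level $j+1$ matching edge has capacity $\kappa_{j+1}/N_j$. The walks just considered load it with at most $10\kappa_j/N_j$ upwards and $5\kappa_j/N_j$ downwards. The walk of its own $j$-block adds $\kappa_{j+1}/N_j$. Its relative load is therefore at most $30A+1$.

A level $j+1$ clique edge has capacity at least $2\kappa_{j+1}/(N_js_j)$ and receives load at most $20\kappa_j/(N_js_j)$. This is a relative load of at most $20A$. The children of the root add at most 5, evenly, on the level $h$ clique. Level 0 edges are not used. ■

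For a hub tree, let $\delta(a,b)$ be the total length of the walks on the tree path between $a$ and $b$. This function satisfies the triangle inequality. The *cost* of the hub tree is $\sum_{uv\in E}c(uv)\delta(u,v)$. A level 0 edge $uv$ is *cheap* if $\delta(u,v)<L/2$.

**Lemma 7** *In a confined hub tree of cost at most $22L$, at most $3/8$ of the level 0 edges are cheap.*

**Proof.** Call a walk *plain* for a block $B$ if it has length less than $L$ and uses no clique edge of the frame of $B$ or of the frame of a block containing $B$. We first show that a plain walk gains nothing by leaving $B$.

**Claim 8** *Let $B$ be a $j$-block with $j<h$, and let $W$ be plain for $B$ with both ends in $B$.*

1. *Whenever $W$ leaves $B$, it returns at the node from which it left.*
2. *Suppose that $j\ge1$ and that both ends are top nodes of $B$. Then they are joined in the incidence graph of $K_j$ by a walk with at most $2\ell(W)/A^j$ edges. This walk contains only vertices that $W$ visits and hyperedges whose gadgets contain an edge of $W$.*

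**Proof.** The first statement implies the second for the same $j$. Delete the excursions from $B$, and cut the remaining walk at its visits to top nodes of $B$. Every piece lies in one gadget and has length at least $A^j$. Replace it by two edges of the incidence graph.

We prove the first statement by downward induction. For $j=h-1$ the edges leaving $B$ have length $L$, so $W$ does not leave. Let $j<h-1$ and let $f$ be the frame of $B$. An excursion begins with a matching edge to some $z\in f$ and ends with a matching edge from some $z'\in f$. The part in between uses no edge of the gadget of $f$, and it is plain for the parent block of $B$.

By the second statement for the parent block, $z$ and $z'$ are joined in the incidence graph by a walk that avoids $f$ and has fewer than $2g_{j+1}$ edges. This number of edges is even. If $z\ne z'$, adding $f$ gives a cycle of length at most $2g_{j+1}$, which is impossible. ■

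Call a $j$-block with $j<h$ *spoiled* if some edge $pq$ of its matching or of the clique on its frame has $\delta(p,q)>s_j^3$. Let $n_j$ be the number of $j$-blocks. Such an edge has capacity at least $\kappa_{j+1}/(n_js_j^2)$, and $\kappa_{j+1}\ge L^{-2}$. It thus contributes at least $s_j/(L^2n_j)$ to the cost. Hence the fraction of $j$-blocks that are spoiled is at most $22L^3/s_j$.

Consider a cheap edge $uv$ whose blocks $B_0\subset B_1\subset\dots\subset B_{h-1}$ are all unspoiled. If $W(u,v)$ uses a clique edge of the frame of some $B_j$, we *mark* $B_j$ for the largest such $j$. Here $j\le h-2$, because level $h$ edges have length $L$. The next claim is the only place where confinement is used.

**Claim 9** *The fraction of $j$-blocks that are marked is at most $8/s_j$.*

**Proof.** Let $B_j$ be marked because of $uv$, and let $f$ be its frame. Let $b$ be the lowest common ancestor of $u$ and $v$. The hub $y:=x(b)$ lies on $W:=W(u,v)$.

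Follow $W$ from $y$ towards a traversal of a clique edge of $f$, and stop at the first node $p\in f$. Call this subwalk $Q$. Let $z\ne p$ be an endpoint of that clique edge. Then $Q$ avoids $z$, and $\ell(Q)<L/2-A^{j+1}$. We assign the pair $(z,y)$ to $B_j$.

First we show that different $j$-blocks get different pairs. Suppose that another $j$-block, with frame $f'$, node $p'$ and subwalk $Q'$, also gets $(z,y)$. Both frames contain $z$, so the two blocks have the same parent block. Joining $Q$ and $Q'$ at $y$ gives a walk from $p$ to $p'$ that avoids $z$ and has length less than $L-2A^{j+1}$. By the maximality of $j$ it is plain for the parent block.

Claim 8 turns this into a walk in the incidence graph that avoids $z$ and has fewer than $2g_{j+1}-4$ edges. Extend it at its ends to $f$ and $f'$. Together with the path $f,z,f'$ it yields a cycle of length less than $2g_{j+1}$, a contradiction.

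Next we show that few hubs $y$ can occur with a given $z$. Since the hub tree is confined, $W$ lies in $H_b$. Hence $z\in H_b$, and $b$ is an ancestor of the leaf $z$. In the network we can go from $u$ to $z$ by one edge from each of the matchings of $B_0,\dots,B_j$ and at most one clique edge of $f$. These blocks are unspoiled, so
$$\delta(z,b)\le\delta(z,u)+\delta(u,b)\le\sum_{i=0}^js_i^3+s_j^3+L/2<4s_j^3.$$
Concatenate the walks on the tree path from $z$ to the root. The result depends only on $z$. All edges have length at least 1, so $y$ is among its first $4s_j^3$ nodes.

A $(j+1)$-block therefore contains at most $4s_j^3s_{j+1}$ marked $j$-blocks. By Lemma 5 it contains at least $s_j^4s_{j+1}/2$ $j$-blocks in total. ■

Call a 0-block *ordinary* if neither it nor any block containing it is spoiled or marked. All $j$-blocks contain equally many 0-blocks. The fraction of 0-blocks that are not ordinary is thus at most
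$$\sum_{j<h}\frac{22L^3+8}{s_j}\le\frac{44L^3+16}{2^{6L}}\le\frac14.$$

**Claim 10** *The cheap edges of an ordinary 0-block $B$ form a forest.*

**Proof.** For a cheap edge $uv$ of $B$, the walk $W(u,v)$ is plain for $B$. By Claim 8 its edges in $B$ form a $u$-$v$ walk. Adding $uv$ gives a closed walk in $K_0$ with at most $L$ edges. Since $K_0$ has no cycle this short, the closed walk traverses every edge an even number of times. Hence $uv$ is the only edge of $B$ that $W(u,v)$ traverses an odd number of times.

Suppose that some cheap edges form a cycle. Their walks together then traverse each edge of this cycle an odd number of times. But their tree paths form a closed walk in $T$, so every $P_a$ occurs in them an even number of times. This is a contradiction. ■

A 0-block has at least $8s_0$ edges, and a forest in it has fewer than $s_0$. The fraction of cheap edges is therefore at most $1/4+1/8$. This finishes the proof of Lemma 7. ■

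**Theorem 11** *The network $G_{A,h}$, whose size is given by (3), has a $31A$-competitive tree scheme that uses a single tree. Every confined scheme on it has competitive ratio at least $A^h/12$.*

**Proof.** The first part is Lemma 6. By Lemma 7, a confined hub tree either has cost above $22L$ or has $\delta\ge L/2$ on at least $5/8$ of the level 0 edges. In both cases its cost is at least $L/4$. Lemma 2 and (2) give the bound. ■

For $A=2$, (3) gives $h=\sqrt{2\log\log n}-\mathcal O(1)$. The optimal ratio is then at most 62, and the confined ratio is $\Omega(2^{\sqrt{2\log\log n}})$. For $h=2$, (3) gives $A=\Theta(\log^{1/3}n)$. The two ratios are then $\mathcal O(\log^{1/3}n)$ and $\Omega(\log^{2/3}n)$.

## 5 Weak and strong diameter

Let $G$ have positive edge lengths. We write $d$ for its shortest path metric and $d_X$ for that of $G[X]$. The corresponding closed balls are $\mathrm{Ball}(v,r)$ and $\mathrm{Ball}_X(v,r)$. The weak diameter of $X$ is measured with $d$, and its strong diameter with $d_X$.

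We call $G$ *weakly $\beta$-padded* if for every $r>0$ there is a random partition of $V$ into sets of weak diameter at most $\beta r$, such that each $\mathrm{Ball}(v,r)$ lies in one set with probability at least $1/2$. *Strongly $\beta$-padded* is defined in the same way with strong diameter. Every graph is strongly $\mathcal O(\log n)$-padded [7, 13].

**Theorem 12** *With the lengths $\ell$, the metric of $G_{A,h}$ is within a factor $5A$ of an ultrametric, and the graph is weakly $5A$-padded. It is not strongly $\beta$-padded for any $\beta<A^h/4$. Every distribution over its spanning trees has an edge of expected stretch at least $A^h/12$.*

**Proof.** For $u\ne v$ let $U(u,v):=A^j$, where $j$ is the least index such that a $j$-block contains both nodes. This is an ultrametric. Every $u$-$v$ path uses an edge of level at least $j$, so $d\ge U$.

If $j<h$, both nodes reach the frame of that block along matching edges of total length at most $2A^{j+1}$. Hence $d(u,v)\le5A^{j+1}$. If $j=h$, the level $h$ clique gives $d(u,v)\le5L$. Thus $U\le d\le5A\cdot U$. The classes of the relation $U\le r$ have weak diameter at most $5Ar$ and split no ball of radius $r$.

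Now take a partition into sets of strong diameter below $L/4$. Form a confined hub tree whose clusters are $V$, these sets and the singletons, using shortest paths inside the clusters. All pairs have $\delta\le11L$, so by (2) the cost is at most $22L$. Every uncut level 0 edge is cheap. By Lemma 7, at least $5/8$ of the level 0 edges are cut. A random partition of this kind therefore splits some ball of radius 1 with probability at least $5/8$.

Finally, a spanning tree is a confined hub tree in which $\delta$ is the tree distance. Its cost is at least $L/4$, and the last statement follows from (2). ■

The next theorem shows that the gap between weak and strong padding cannot be much larger. It is proved in the appendix.

**Theorem 13** *Let $\beta\ge2$ and $n\ge16$. Every weakly $\beta$-padded graph with $n$ nodes is strongly $\beta'$-padded for*
$$\beta'=2^{\mathcal O\left(\sqrt{\log(\beta\log\log n)\cdot\log\log n}\right)}.$$

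**Remark 14** *For $G_{A,h}$ we have $\log\log n=\Theta(h^2\log A)$. If $A\ge h$, Theorem 13 gives $A^{\mathcal O(h)}$, against the lower bound $A^h/4$. For constant $A$ the exponents of the two bounds differ by a factor $\mathcal O(\sqrt{\log\log\log n})$.*

Theorem 13 treats one distance scale at a time, whereas a routing scheme must serve all scales together. On networks with optimal ratio at most 62, the worst-case ratio of the best confined scheme lies between $\Omega(2^{\sqrt{2\log\log n}})$ and the bound $\mathcal O(\log n)$ of [15]. We leave its order open.

## A Appendix

### A.1 Proof of Theorem 13

The parameters in this proof are independent of those in Section 4. Since every graph is strongly $\mathcal O(\log n)$-padded, we may assume that $n$ is large and $\beta<\log n$. Put
$$\nu=\lceil\log\log n\rceil,\quad\varepsilon=\frac1{28\nu},\quad K=140\nu^2,\quad a=\frac{256\beta K}\varepsilon,\quad h=\Big\lceil\sqrt{\nu/\log a}\Big\rceil\le\nu,$$
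$$m=(2\ln n)^{1/h},\quad J=\lceil\log n\rceil+2,\quad r_j=a^j,\quad\rho_j=8Kr_j,\quad t_j=m^j/2.$$
We have $(1+\varepsilon)^K\ge2^{\varepsilon K}\ge\log^5n$ and $a^2m/\varepsilon=o(\log^4n)$. Therefore
$$(1+\varepsilon)^K>J+1\qquad\text{and}\qquad2(a^2m+1)(1+\varepsilon)^{1-K}\le\varepsilon.\tag{4}$$

We first raise the weak padding probability by a standard argument (see [19]).

**Claim 15** *For every $x>0$ there is a random partition of weak diameter at most $8\beta x/\varepsilon$ that splits each $\mathrm{Ball}(v,x)$ with probability at most $\varepsilon$.*

**Proof.** In each round, independently draw a weakly padded partition for radius $y=8x/\varepsilon$ and a uniform $\theta\in[0,y]$. Let $F(v)$ be the distance from $v$ to the complement of its part. This function is 1-Lipschitz. In each part, the unassigned nodes with $F>\theta$ form a new set.

No node of $\mathrm{Ball}(v,x)$ is assigned before the first round with $\theta<F(v)+x$. If $\theta<F(v)-x$ in that round, the whole ball goes into one set. In any round the latter event has probability at least $1/4$, while $|\theta-F(v)|\le x$ has probability at most $2x/y=\varepsilon/4$. ■

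By scaling, it suffices to pad balls of radius 1. Fix a probability measure $\mu$ on $V$ with $\mu(v)\ge1/(2n)$ for all $v$. We will find a partition of the required strong diameter in which the centers of split unit balls have measure at most $1/4$. An arbitrary measure can be averaged with the uniform one, so for it we get the bound $1/2$. The minimax theorem then gives the random partition.

A *task* consists of a set $R\subseteq V$ and a set $P\subseteq R$ of *ports*, each of which offers one color. It is a *$j$-task* if $d_R(v,P)\le\rho_j$ for all $v\in R$ and at most $e^{t_j}$ colors are offered. A *solution of depth $D$* colors $R$ so that every node has a monochromatic path in $G[R]$, of length at most $D$, to a port that offers its color. A port need not receive the color that it offers. The *loss* is the measure of the nodes $v$ for which $\mathrm{Ball}(v,r_j)\subseteq R$ but $\mathrm{Ball}(v,1)$ is not monochromatic.

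**Lemma 16** *For $0\le j\le h$, every $j$-task has a solution of depth $D_j:=2a^2m(8a)^j$ and loss at most $7j\varepsilon\mu(R)$.*

This lemma implies the theorem. Take $R=P=V$ with $n$ different colors, which is an $h$-task. The loss is at most $1/4$. The color classes have strong diameter at most $2D_h$. Since $\log a=\mathcal O(\log(\beta\log\log n))=\mathcal O(\nu)$,
$$\log(2D_h)=\mathcal O(h\log a+\nu/h)=\mathcal O\big(\sqrt{\nu\log a}\big),$$
as required.

### A.2 Proof of Lemma 16

A 0-task offers only one color, so the case $j=0$ is immediate. Let $j\ge1$, and write $r,\rho,r',\rho'$ for $r_j,\rho_j,r_{j-1},\rho_{j-1}$. The idea is to spread colors over long distances along a skeleton of small measure. Afterwards few colors occur near a typical node, and the remaining nodes can be colored through $(j-1)$-tasks. The next claim makes room for the skeleton. Its proof uses a variant of the cones of [12].

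**Claim 17** *$R$ can be partitioned into regions so that the nodes $v$ with $\mathrm{Ball}(v,r)\subseteq R$ whose ball is split have measure at most $2\varepsilon\mu(R)$. Every region $Z$ has one of the following properties.*

1. *Some port in $Z$ is within $d_Z$-distance $2\rho$ of all nodes of $Z$.*
2. *There is a set $N\subseteq P\cap Z$ such that every $y\in Z$ satisfies $d_Z(y,N)\le6\rho$ and*
$$|N|\cdot\mu(\mathrm{Ball}_Z(y,2r))\le2(1+\varepsilon)^{1-K}\mu(Z).$$

**Proof.** Let $\varphi(v)=d_R(v,P)$ and fix a shortest path forest rooted at $P$. We remove regions from a set $X$, initially $R$, that always contains the parents of its nodes. For $U\subseteq P\cap X$ and $\theta\ge0$ define
$$C(U,\theta):=\{v\in X:d_X(v,U)\le\varphi(v)+\theta\}.$$
This cone contains all children in $X$ of its nodes, so its removal preserves the condition on $X$. Since $\varphi$ is 1-Lipschitz for $d_X$, a shortest path in $G[X]$ from $U$ to a node of the cone stays in the cone. For the same reason, all nodes within $d_X$-distance $x$ of the cone lie in $C(U,\theta+2x)$.

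Write $C_k(U):=C(U,4rk)$. To *cut at $k$* means to remove $C(U,4rk+2r)$ as a region. If this splits a ball $\mathrm{Ball}(v,r)\subseteq X$, then $v\in C_{k+1}(U)\setminus C_k(U)$.

The *weight* of a port $p\in X$ is $\mu(C_1(\{p\}))$. It can only decrease as $X$ shrinks. We run phases $i=0,\dots,J-1$. At the start of phase $i$ all weights are at most $2^{-i}$. Call a port *heavy* if its current weight exceeds $2^{-i-1}$.

As long as there are a heavy port $p$ and an integer $1\le k<K$ with $\mu(C_{k+1}(\{p\}))\le(1+\varepsilon)\mu(C_k(\{p\}))$, cut the cone of $p$ at $k$. This gives a region of the first kind.

Then let $U$ be the set of remaining heavy ports. If $U\neq\emptyset$, choose $K\le k<2K$ with
$$\mu(C_{k+1}(U)\setminus C_k(U))\le\varepsilon\big(\mu(C_k(U))+\mu(R)/J\big).$$
Such a $k$ exists. Otherwise the term in parentheses would grow by a factor $(1+\varepsilon)^K>J+1$. Cut the cone of $U$ at $k$ and call the region $Z$. This ends the phase, and no heavy port remains.

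Let $N\subseteq U$ be maximal with pairwise $d_Z$-distances above $4\rho$. Every node of $Z$ is within $2\rho$ of $U$ and hence within $6\rho$ of $N$. Consider the cones just before the cut. The sets $C_K(\{p\})$ for $p\in N$ lie in $Z$ and have radius at most $2\rho$, so they are disjoint. Each has measure at least $(1+\varepsilon)^{K-1}2^{-i-1}$. On the other hand, $\mathrm{Ball}_Z(y,2r)\subseteq C_1(\{p\})$ for the root $p$ of $y$, so this ball has measure at most $2^{-i}$. Thus $Z$ is of the second kind.

Every port in $X$ has weight at least $1/(2n)$, so $X$ is empty after $J$ phases. Summing the bounds for all cuts gives $2\varepsilon\mu(R)$. ■

A region of the first kind receives the color offered by its port. Now let $Z$ be of the second kind.

**The skeleton.** We use exponential shifts as in [21]. Put $b=8ar$, $\eta=\varepsilon t_{j-1}/(2b)$ and $S=a^2mr$. Each color offered in $N$ draws an independent exponential shift of rate $\eta$. Its *score* at $y\in Z$ is its shift minus the $d_Z$-distance from $y$ to the nearest port of $N$ that offers it. Let $\psi(y)$ be the color of highest score, which is almost surely unique.

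Let $\tau(v)$ be the number of values of $\psi$ on $\mathrm{Ball}_Z(v,b)$. Each of these colors has a score at $v$ within $2b$ of the best. Given the other shifts, the probability of this event is at most $e^{2\eta b}$ times the probability that the color is the best at $v$. Summing over the colors gives $\mathbf E[\tau(v)]\le e^{2\eta b}$, and so $\mathbf E[\ln\tau(v)]\le\varepsilon t_{j-1}$.

Call $v$ *crowded* if $\tau(v)>e^{t_{j-1}}$. By Markov's inequality this has probability at most $\varepsilon$. With probability at least $1-1/e$, all shifts are at most $(t_j+1)/\eta\le48amr/\varepsilon\le S$. We can therefore fix shifts of size at most $S$ for which the crowded nodes have measure at most $2\varepsilon\mu(Z)$.

For every $y\in N$ take a shortest path in $G[Z]$ to the nearest port of $N$ that offers $\psi(y)$. The best score at $y$ is nonnegative, so this path has length at most $S$. By the triangle inequality $\psi$ is constant on it. The skeleton $\Phi$ is the union of these paths, and we color it by $\psi$.

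The nodes within $d_Z$-distance $r$ of one path are covered by at most $S/r+1$ balls of radius $2r$. By Claim 17 and (4), the nodes within $d_Z$-distance $r$ of $\Phi$ have measure at most $\varepsilon\mu(Z)$.

**The subtasks.** Let $\xi(v)=d_Z(v,\Phi)\le6\rho$, and fix a shortest path forest in $G[Z]$ rooted at $\Phi$. Divide $Z\setminus\Phi$ into *layers* according to $\xi$, using intervals of length $\rho'$ with a uniformly random offset. There are at most $7a$ layers. Also draw the partition of Claim 15 for $x=2\rho'$. Its parts have weak diameter at most $r/2$.

We color the layers in increasing order. The *stem* of a node is the part of its path to $\Phi$ that lies in its own layer. It has length at most $\rho'$, and the parent of its last node is already colored. For each part $Y$, let $R_Y$ be the set of nodes of the current layer whose stems lie in $Y$. The last nodes of these stems are the ports of $R_Y$, and each offers the color of its parent. Every node of $R_Y$ is within distance $\rho'$ of a port in $G[R_Y]$.

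Call $R_Y$ *active* if it contains an uncrowded node $v_0$ with $\mathrm{Ball}(v_0,r)\subseteq Z$. We color the active sets by the induction hypothesis. Then every other node of the layer takes the color of its parent, in increasing order of $\xi$.

We must check that an active set is a $(j-1)$-task. A shortest path in $G$ between two of its nodes lies in $\mathrm{Ball}(v_0,r)$, so their $d_Z$-distance is at most $r/2$. We maintain that a node $v$ in the $k$-th layer has the color of a skeleton node within $d_Z$-distance $\xi(v)+kr$. Copying the color of a parent preserves this bound. Inside an active set, passing from a port to $v$ adds distance at most $r/2$ and changes $\xi$ by at most $\rho'\le r/2$, so it also preserves the bound.

Hence all colors offered in $R_Y$ occur on $\Phi$ within $d_Z$-distance $r/2+6\rho+7ar\le b$ of $v_0$. Since $v_0$ is not crowded, there are at most $e^{t_{j-1}}$ of them.

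**Depth and loss.** The same induction over the layers shows that a node $v$ in the $k$-th layer has a monochromatic path of length at most $S+\xi(v)+k(D_{j-1}+\rho')$ to a port of $N$ that offers its color. The depth is thus at most
$$S+13\rho+7aD_{j-1}\le2a^2mr+7aD_{j-1}\le D_j.$$

Consider a node $v$ with $\mathrm{Ball}(v,r)\subseteq Z$. Then $\mathrm{Ball}(v,r')$ lies in one active set, unless one of the following holds.

- The node $v$ is crowded.
- We have $\xi(v)\le r$.
- The value $\xi(v)$ is within $r'$ of a layer boundary.
- The partition splits $\mathrm{Ball}(v,2\rho')$.

The first two cases have total measure at most $3\varepsilon\mu(Z)$. The third has probability at most $2r'/\rho'\le\varepsilon$, and the fourth has probability at most $\varepsilon$. We fix an offset and a partition for which all four cases together have measure at most $5\varepsilon\mu(Z)$.

The active sets of all layers and regions are disjoint, so their losses sum to at most $7(j-1)\varepsilon\mu(R)$. Adding $5\varepsilon\mu(R)$ for the four cases and $2\varepsilon\mu(R)$ from Claim 17 gives a loss of at most $7j\varepsilon\mu(R)$. This proves Lemma 16 and hence Theorem 13. ■
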